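\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem*}{Problem}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ctl}{\vartriangleright}
\newcommand{\cel}{\blacktriangleright}

\title{Recharging Bandits with Constant Recovery Time:\\ Irregular Arms and the Complexity of Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with recharging payoffs, $k$ arms are played per round, and the payoff of an arm grows with the time since its last play, up to a finite recovery time. Papadigenopoulos, Caramanis, and Shakkottai showed that the natural LP relaxation has an optimal solution that plays all its arms at fixed periods, except for at most one \emph{irregular} arm. We ask how many irregular arms an optimal \emph{schedule} needs, and whether planning becomes tractable when the recovery time is constant. With recovery time $2$, no irregular arm is needed. With recovery time $6$, the worst case is already $\Theta(k)$, because the phases of the arms can serve as memory. We then use this memory to compute. For a large absolute constant recovery time, planning is PSPACE-complete, even with payoffs written in unary, and has no FPTAS unless $\mathrm{P}=\mathrm{NP}$. In this regime the worst-case period of a shortest optimal schedule is $2^{\Theta(k)}$, and so is the best running time under the Exponential Time Hypothesis. Earlier hardness results for this model require recovery times that grow with the input.
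\end{abstract}

\section{Introduction}

A recommendation platform that fills $k$ slots every day has to decide how often to repeat itself. An item shown yesterday is less attractive today, and regains its appeal after a rest. The catalogue and the number of slots may be very large. The rest that an item needs, however, is set by the memory of the users and does not grow with either of them. It is therefore natural to study the following model \cite{KI18,SLZZ21,PCS22} when the recovery time is a constant.

\begin{problem*}[Planning under recharging payoffs]
There are $n$ arms, and at most $k$ of them are played in each round. Playing arm $i$ exactly $\tau$ rounds after its previous play earns $p_i(\tau)\in[0,1]$. The functions $p_i$ are known, non-decreasing, and constant for $\tau\ge D$, where $D$ is the \emph{recovery time}. Maximize the long-run average payoff per round.
\end{problem*}

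As in \cite{PCS22}, we call this problem $k$-RB. Our $D$ is denoted there by $\tau^{\max}$. The number $k$ is part of the input.

\subsection{Background and Related Work}

Papadigenopoulos, Caramanis, and Shakkottai \cite{PCS22} obtain a $\big(1-\frac{k^k}{e^kk!}\big)$-approximation for $k$-RB by rounding a linear program (LP) that enforces the budget of $k$ plays only on average. Their key lemma says that, in an extreme point of this LP, every arm is either unused or played at one fixed period, with at most one exception. They call the exception the \emph{irregular} arm. Simchi-Levi, Zheng, and Zhu \cite{SLZZ21} prove a similar property for a concave relaxation.

There is a good reason to expect this structure to survive in actual schedules when $D$ is small. Arms with the same period $\tau$ can be bundled $\tau$ at a time, and each bundle fills one slot perfectly. At most $D^2$ arms of the LP solution are left over. One might thus guess that an optimal schedule disturbs a number of arms that depends only on $D$, and that it can be found efficiently. This is the question we study:
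\begin{quote}
\emph{When the recovery time is constant, how many irregular arms does an optimal schedule need, and how hard is it to find the optimum?}
\end{quote}

The known hardness results do not answer it. Those for the bandit model \cite{BSSS19,CCB20,SLZZ21} rest on periodic scheduling problems such as pinwheel scheduling. Kleinberg and Mishra \cite{KM26} recently proved pinwheel scheduling NP-hard, and Fotakis et al.\ \cite{FKM26} proved it PSPACE-complete, using exponentially large deadlines. All these reductions write their input into the periods of the jobs, and they have little choice. With bounded periods, a list of $n$ such jobs is described by $\cO(\log n)$ bits, so by Mahaney's theorem \cite{Mah82} its feasibility is not NP-hard unless $\mathrm P=\mathrm{NP}$. Appendix~\ref{app:related} discusses further related work and the ideas that we borrow.

\subsection{Technical Contributions}

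We show that both parts of the guess are false. For $D\le2$, some optimal schedule has no irregular arm. For every fixed $D\ge6$, the number of irregular arms needed in the worst case is $\Theta(k)$ (Theorem~\ref{thm:irregular}). The lower bound uses only three distinct payoff functions.

Our main result is that $k$-RB is PSPACE-complete for an absolute constant recovery time, even with payoffs in unary (Theorem~\ref{thm:main}). The same reduction excludes an FPTAS. It also gives lower bounds of $2^{\Omega(k)}$ on the period of optimal schedules and, under the Exponential Time Hypothesis (ETH), on the running time. Both are matched by a simple algorithm. As a consequence, efficient learning with sublinear regret against the true optimum is impossible at constant recovery time unless $\mathrm{NP}=\mathrm{RP}$ (Corollary~\ref{cor:learning}).

The constant in the main result is very large, and we have not tried to reduce it. Our lower bounds concern exact or inverse-polynomially accurate planning, and do not limit approximation to a fixed accuracy.

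\subsection{Key Ideas and Intuition}

\paragraph{Schedules as circulations.}
Suppose that $kP$ arms all prefer the period $P$. They then occupy $P$ phases, with $k$ arms in each. An arm that is played early or late moves to another phase and must displace an arm there, so deviations come in cycles. By choosing the payoffs we control which cycles are free of charge. In Section~\ref{sec:structure}, the only free cycle moves arms of one type in one direction. When these arms run out, the schedule has to pay for a reset. An optimal schedule makes resets rare, and therefore uses many arms.

\paragraph{Addressing anonymous arms.}
The phase of an arm stores a constant number of bits. With $P$ constant, however, many arms share a phase, and there is no way to call on a particular one. We let optimality do the addressing. Each arm earns its own rate of reward while it waits to be processed, so the reward is largest when the arms are processed in increasing order of their rates. Two such orders suffice to evaluate a Boolean formula repeatedly (Section~\ref{sec:machine}).

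\paragraph{A controller made of two arms.}
The processing needs a finite controller, while an arm remembers only its last play. We store the state of the controller in the distance between two special arms (Section~\ref{sec:simulation}). Payoffs do not change when time is shifted or reversed, so we can prescribe neither the origin of the phases nor the direction of the computation. We show that any stretch of a schedule that pays no penalty has one consistent origin, and runs the controller either forward or backward throughout (Section~\ref{sec:soundness}).

Two routine proofs are deferred to Appendix~\ref{app:proofs}.

\section{Preliminaries}

\paragraph{Problem definition and notation.}
We write $[n]=\{1,\dots,n\}$. An instance consists of $k<n$ and the rational numbers $p_i(\tau)$ for $i\in[n]$ and $\tau\in[D]$. Let $\opt(T)$ be the largest payoff in rounds $1,\dots,T$, under the convention of \cite{PCS22} that every arm was played in round $0$.

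A \emph{schedule} is a periodic sequence $S=(A_t)_{t\in\Z}$ of sets of at most $k$ arms. A \emph{gap} of arm $i$ is a pair of consecutive plays of $i$, in rounds $t$ and $t+\tau$. It \emph{starts} at $t$, has \emph{length} $\tau$, and earns $p_i(\tau)$. Let $\val(S)$ be the average payoff per round, and let $\opt$ be the supremum of $\val(S)$. Nothing is lost by requiring periodicity:

\begin{fact}\label{fact:cycle}
$\opt$ is the maximum mean weight of a cycle in a graph on the vertex set $[D]^n$, and is attained by a schedule of period at most $D^n$. Moreover, $(T-D)\cdot\opt\le\opt(T)\le T\cdot\opt$ for all $T$.
\end{fact}

\begin{definition}[Irregular arms]
An arm is \emph{irregular} in a schedule if it has two gaps of different lengths.
\end{definition}

Any other arm is either never played or played exactly once every $\tau$ rounds for some $\tau$. This is the behavior that the extreme points of \cite{PCS22} prescribe for all arms but one.

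\paragraph{Periodic satisfiability.}
For a CNF formula $F(x,y)$ with $x,y\in\{0,1\}^N$, let $\Gamma_F$ be the directed graph on $\{0,1\}^N$ that has an edge from $x$ to $y$ whenever $F(x,y)$ is true. Loops count as cycles, and we assume that no clause is empty.

\begin{theorem}[Orlin \cite{Orl81}; see also {\cite[Section 2.3]{FKM26}}]\label{thm:orlin}
Given $F$, it is PSPACE-complete to decide whether $\Gamma_F$ has a directed cycle.
\end{theorem}

If $F$ does not depend on $y$, this is ordinary satisfiability. Under ETH, the satisfiability of 3-CNF formulas with $N$ variables and $\cO(N)$ clauses cannot be decided in time $2^{o(N)}$ \cite{IPZ01}.

\paragraph{Sets with distinct sums.}
We choose phases from the following sets.

\begin{theorem}[Bose and Chowla \cite{BC62}]\label{thm:bose}
For every prime power $q$ there is a set of $q$ integers in $[q^4]$ such that every sum of four of them, with repetitions allowed, determines the multiset of its summands.
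\end{theorem}

\section{Structural Properties of Optimal Schedules}\label{sec:structure}

We begin with the upper bounds.

\begin{lemma}\label{lem:upper}
(a) If $D\le2$, some optimal schedule has no irregular arm. (b) For every $D$, some optimal schedule plays only arms among the $(2D-1)k$ with the largest $p_i(D)$, with ties broken arbitrarily.
\end{lemma}

For the lower bounds, it is convenient to describe an instance by the gaps that each arm should use.

\begin{definition}[Gap specification]
A \emph{gap specification} consists of positive integers $k,n,P,D,\lambda$ and, for each arm $i$, a set of \emph{permitted} lengths $\tau\in[D]$ with integer \emph{scores} $s_i(\tau)\in[-\lambda,\lambda]$. If the length $P$ is permitted, its score must be $0$. For every length that is not permitted, $s_i(\tau)=-\lambda$. We set
\[
Z=(3D+2)\lambda,\qquad \theta=\frac{k+3n}{3D+2},\qquad
p_i(\tau)=\frac{\lambda+3\lambda\tau+s_i(\tau)}{Z}\quad\text{for }\tau\in[D],
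\]
and $p_i(\tau)=p_i(D)$ for $\tau>D$.
\end{definition}

These payoffs lie in $[0,1]$ and are non-decreasing, so they define an instance of $k$-RB.

\begin{definition}[Displacement graph]
Let $S$ be a schedule of period $T$. Its \emph{displacement graph} $G$ is the directed multigraph on $\Z/T\Z$ with the following arcs for each round $t$ of a period.
\begin{enumerate}
\item[(i)] For each gap of an arm $i$ that starts at $t$ and has length $\tau$, there is an arc from $t$ to $t+\tau-P$, with \emph{displacement} $\tau-P$ and score $s_i(\tau)$. Permitted gaps of length $P$ are omitted.
\item[(ii)] For each of the $k-|A_t|$ unused plays, there is an arc from $t$ to $t-P$.
\item[(iii)] For each arm that is \emph{overdue} at $t$, meaning that it is not played in rounds $t-D,\dots,t-1$, there is a loop at $t$.
\end{enumerate}
The arcs of permitted gaps are \emph{permitted}. All other arcs are \emph{forbidden} and have score $-\lambda$. We write $\score(G)$ for the total score.
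\end{definition}

The next gap of an arm starts $P$ rounds after the endpoint of its current arc. We often \emph{lift} $G$ to a $T$-periodic graph on $\Z$, in which case counts of arcs are per period.

\begin{lemma}\label{lem:graph}
The arcs of $G$ can be partitioned into directed cycles, and
\[
\val(S)\le\theta+\frac{\score(G)}{ZT},
\]
with equality if no arm is ever overdue.
\end{lemma}
\begin{proof}
Restore the omitted arcs and delete the arcs (iii); all of these are loops. Now vertex $t$ has one outgoing arc for each used or unused play of round $t$, and one incoming arc for each used or unused play of round $t+P$. Both degrees equal $k$. Hence $G$ is balanced and splits into cycles.

A gap of length $\tau\le D$ satisfies $Zp_i(\tau)=\lambda+3\lambda\tau+s_i(\tau)$. A gap of length $\tau>D$ creates one forbidden arc and $\tau-D$ loops, and satisfies
\[
Zp_i(\tau)\le2\lambda+3\lambda D\le\lambda+3\lambda\tau-\lambda-\lambda(\tau-D).
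\]
The gap lengths of a played arm sum to $T$. So $Z$ times its payoff per period is at most $3\lambda T$, plus $\lambda$ for each of its plays, plus the score of its arcs (i) and (iii). This bound also holds for an arm that is never played, for which it reads $0\le3\lambda T-\lambda T$. The total number of plays is $kT$ minus the number of arcs (ii). Summing over the arms gives $ZT\val(S)\le\lambda(k+3n)T+\score(G)$. If no arm is overdue, every step is an equality.
\end{proof}

\paragraph{An instance with recovery time six.}
Let $P=3$, $D=6$, $\lambda=3$, and $n=3k$, so that $Z=60$ and $\theta=k/2$. The arms are as follows.
\begin{center}
\begin{tabular}{llll}
type & number & permitted lengths (scores) & $60\,p(1),\dots,60\,p(6)$\\ \hline
leader & $1$ & $6\ (+2)$ & $9,\,18,\,27,\,36,\,45,\,59$\\
$X$ & $2k$ & $2\ (-1)$,\quad $3\ (0)$ & $9,\,20,\,30,\,36,\,45,\,54$\\
$Y$ & $k-1$ & $1\ (-1)$,\quad $3\ (0)$ & $11,\,18,\,30,\,36,\,45,\,54$
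\end{tabular}
\end{center}
The permitted arcs of the three types have displacements $+3$, $-1$, and $-2$, respectively.

\begin{lemma}\label{lem:sixgood}
In this instance, $\opt\ge\frac k2-\frac1{30(3k-1)}$.
\end{lemma}
\begin{proof}
We build a schedule from blocks. When a block begins, in round $t$, the arms form three groups of size $k$, which are played in rounds $t$, $t+1$, and $t+2$. Initially the first group consists of the leader and all $Y$-arms.

An ordinary block lasts six rounds. Choose a $Y$-arm of the first group and an $X$-arm of the second. Play the three groups again in rounds $t+3,t+4,t+5$, except that the chosen $X$-arm replaces the leader in round $t+3$, and the chosen $Y$-arm replaces the chosen $X$-arm in round $t+4$. The two chosen arms then trade groups. This creates gaps of lengths $6$, $2$, and $1$, with total score $0$. All other gaps have length $3$.

After $k-1$ ordinary blocks, the second group consists of all $Y$-arms and one $X$-arm. We then use a block of four rounds. In round $t+3$ we play the first group with that $X$-arm in place of the leader, and the two trade groups. The next block begins in round $t+4$ with the leader and all $Y$-arms, followed by two groups of $X$-arms. This is the initial situation. The short block creates a leader gap of length $4$ and an $X$-gap of length $2$, with total score $-4$.

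With a fixed rule for choosing arms, the process is eventually periodic. It scores $-4$ every $6k-2$ rounds, and Lemma~\ref{lem:graph} gives the claim.
\end{proof}

\begin{lemma}\label{lem:sixbad}
In this instance, every schedule with at most $q$ irregular arms has value at most $\frac k2-\frac1{2880(q+1)}$.
\end{lemma}
\begin{proof}
Partition $G$ into cycles. A \emph{triangle} is a cycle that consists of one permitted arc of each type; its score is $0$. Call the arcs of all other cycles \emph{stray}, and let $\sigma$ be their number. Note that distinct permitted leader arcs start at least six rounds apart.

We first show that $\score(G)\le-\sigma/4$. Consider a cycle that is not a triangle. If it has no permitted leader arc, each of its arcs scores at most $-1$. Otherwise cut it into pieces, each a permitted leader arc followed by $j\ge0$ other arcs. A piece with a forbidden arc scores at most $-j\le-(j+1)/2$. A piece with $j\ge3$ scores at most $2-j\le-(j+1)/4$. Any other piece has total displacement in $[-1,3]$ and ends where a permitted leader arc starts. Its displacement is therefore $0$, so it is the whole cycle and is a triangle, which we excluded.

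Next we claim that, in the lifted graph, some stray arc starts in every interval $I$ of $12(q+1)$ rounds. Suppose not. The leader is never overdue in $I$, so it is played in one of the first six rounds of $I$, say $t_0$. Each of its gaps that starts in $I$ lies in a triangle. Hence triangles begin at $t_j=t_0+6j$ for $j=0,\dots,2q$, and $I'=[t_0,t_{2q}+4]$ is contained in $I$. The $Y$-arc of the $j$-th triangle goes
\[
\text{from }t_j+2\text{ to }t_j,\qquad\text{or}\qquad\text{from }t_j+3\text{ to }t_j+1.
\]
No other arc of a $Y$-arm starts in $I'$. Indeed, it would lie in a triangle whose leader arc starts in $[t_0-3,t_{2q}+2]$, and hence at some $t_j$.

Define the phase of a play in round $t$ as $t-t_0\bmod3$. Over the gaps that start in $I'$, the phase of a $Y$-arm changes only in these triangles, and only from $2$ to $0$ or from $0$ to $1$. So each $Y$-arm takes part in at most two of the $2q+1$ triangles, and at least $q+1$ different $Y$-arms take part. Each of them has a gap of length $1$ followed by a gap of length $3$, and is irregular. This contradiction proves the claim.

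It follows that $\sigma\ge T/(12(q+1))$, and Lemma~\ref{lem:graph} completes the proof.
\end{proof}

For an optimal schedule, the last two lemmas give $q+1\ge(3k-1)/96$. Together with Lemma~\ref{lem:upper}, this answers our first question.

\begin{theorem}\label{thm:irregular}
Every instance of $k$-RB has an optimal schedule with at most $(2D-1)k$ irregular arms, and with none if $D\le2$. For every $k$ there is an instance with $D=6$ in which every optimal schedule has at least $k/32-2$ irregular arms.
\end{theorem}

\section{Hardness of Planning with Constant Recovery Time}\label{sec:hardness}

Fix a CNF formula $F(x,y)$ with $x,y\in\{0,1\}^N$. Let $m$ be $N$ plus the number of occurrences of literals in $F$. We first encode $F$ in the rewards of a machine whose instructions do not depend on $F$, and then simulate this machine with arms.

\subsection{The Reduction: Assuming a Finite Controller}\label{sec:machine}

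The machine has a controller and $m$ \emph{cells}. The state $(\rho,d,c)$ of the controller consists of a pass number $\rho\in\{0,1\}$, a direction $d\in\{\uparrow,\downarrow\}$, and a carry bit $c$. The state $(\rho,\mu,b)\in\{0,1\}^3$ of a cell consists of the pass it is waiting for, a mark, and a data bit. An \emph{instruction} acts on the controller and on one cell. There is one instruction for each row below and each choice of the variables in that row.
\begin{center}
\begin{tabular}{lll}
 & controller & cell\\ \hline
mark & $(\rho,\uparrow,c)\mapsto(\rho,\uparrow,c)$ & $(\rho,0,b)\mapsto(\rho,1,b)$\\
unmark & $(\rho,d,c)\mapsto(\rho,\downarrow,c)$ & $(\rho,1,b)\mapsto(\rho,0,b)$\\
visit & $(\rho,d,c)\mapsto(\rho,\uparrow,c')$ & $(\rho,0,b)\mapsto(1-\rho,0,b')$\\
last visit & $(\rho,d,c)\mapsto(1-\rho,\uparrow,c')$ & $(\rho,0,b)\mapsto(1-\rho,0,b')$
\end{tabular}
\end{center}
Last visits count as visits. The set $E$ of instructions has $8+16+64+64=152$ elements. Write $e\ctl e'$ if $e$ leaves the controller in the state that $e'$ expects, and $e\cel e'$ if $e$ leaves the cell in the state that $e'$ expects. Every instruction changes the state of its cell, so $e\cel e$ never holds.

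A \emph{run} is a sequence of steps $(e_j,i_j)\in E\times[m]$ such that $e_j\ctl e_{j+1}$ for all $j$, and $e_j\cel e_{j'}$ whenever $j<j'$ are consecutive steps of the same cell. No initial state is prescribed.

\paragraph{Encoding the formula.}
There is one \emph{register} cell for each $j\in[N]$, and one \emph{occurrence} cell for each occurrence of a literal. For each $\rho$ we give cell $i$ a rank $\pi_\rho(i)$, where $\pi_\rho$ is a permutation of $[m]$, and a \emph{requirement} on the bits $(c,b,c',b')$ of a visit.
\begin{itemize}
\item For $\rho=0$, the cells are ranked in groups, one for each $j\in[N]$. Group $j$ lists the occurrences of $x_j$, then register $j$, then the occurrences of $y_j$. Every cell requires $c'=b'$. A cell that is not first in its group also requires $b'=c$ if it is an occurrence, and $b=c$ if it is a register.
\item For $\rho=1$, the occurrences are ranked clause by clause, followed by the registers. Every cell requires $b'=b$. For an occurrence, let $\beta$ be the value of its literal when its variable equals $b$. It requires $c'=\beta$ if it is first in its clause, and $c'=c\vee\beta$ otherwise. If it is last in its clause, it also requires $c'=1$.
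\end{itemize}
Suppose that all cells are visited in the order $\pi_0$ and then in the order $\pi_1$, and that the registers change from $x$ to $y$. The requirements for $\rho=0$ say that every occurrence receives the value of its variable in $(x,y)$. Those for $\rho=1$ then say that every clause is true. So, whatever the initial carry and occurrence bits are,
\begin{equation}\label{eq:double}
\text{all requirements can be met if and only if $F(x,y)$ is true.}
\end{equation}

\paragraph{Rewards.}
Let $W_0=\sum_{j=1}^mj^2$ and $W=W_0+1$. The reward $r_i(e)$ of a step $(e,i)$ with pass number $\rho$ is defined as follows. A mark earns $\pi_\rho(i)$, and an unmark earns $0$. A visit earns $0$ if it meets the requirement and $-1$ otherwise. A last visit is charged an additional $W_0$. Thus $|r_i(e)|\le W$.

Call a run \emph{tight} if it is indexed by $\Z$, is periodic, and has reward $0$ per period. Let $\eta=1/(9m^2)$ if $F$ has no satisfying assignment, and $\eta=0$ otherwise.

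\begin{lemma}\label{lem:machine}
(a) Every finite run of length $\ell$ has reward at most $W-\eta\ell$. (b) If $\Gamma_F$ has a cycle, there is a tight run. (c) If there is a tight run of period $\ell$, then $\Gamma_F$ has a cycle of length at most $\ell$.
\end{lemma}
\begin{proof}
Cut a run into pieces after every last visit, and call a piece that ends with a last visit a \emph{pass}. Cut each piece into \emph{stages} after every visit. Within a piece $\rho$ is constant, so a visited cell cannot be touched again, and there are at most $m$ stages. Within a stage all marks precede all unmarks, so each cell is marked at most once and unmarked at most once. Hence a piece has at most $m(2m+1)\le3m^2$ steps.

In the $j$-th stage, $j-1$ cells have already been visited. The marks of this stage therefore earn at most $j+(j+1)+\dots+m$, with equality only if the visited cells have ranks $1,\dots,j-1$. These bounds sum to $W_0$ over $j\in[m]$. So every piece earns at most $W_0$, and every pass earns at most $0$. Call a pass \emph{perfect} if it earns $0$. A perfect pass visits all cells in the order of their ranks and meets all requirements. Any other pass earns at most $-1$.

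(a) Only the final piece can fail to be a pass, so the reward is at most $W_0$ minus the number of imperfect passes. This settles the case $\eta=0$. If $F$ is unsatisfiable, then by \eqref{eq:double} any three consecutive passes include an imperfect one. There are at least $\ell/(3m^2)-1$ passes, and hence at least $\ell/(9m^2)-1$ imperfect ones.

(b) In each stage, mark all unvisited cells, unmark them, and visit the one of lowest rank. The marks of such a pass earn exactly $W_0$. By \eqref{eq:double}, we can follow each edge of the cycle with two perfect passes. We can choose them so that the resulting state of the machine depends only on that edge. Going around the cycle forever gives a tight run.

(c) A tight run consists of perfect passes. By \eqref{eq:double}, the contents of the registers before the passes with $\rho=0$ trace a walk in $\Gamma_F$. This walk closes up after one period.
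\end{proof}

\subsection{The Reduction: Building the Controller from Two Arms}\label{sec:simulation}

\paragraph{Sites.}
The \emph{storage sites} are the instructions in $E$ and two further symbols $\circ$ and $\bullet$. The \emph{control sites} are the triples $v=(e,f,a)$ with $f\cel e$ and $a\in\{0,1,2,3\}$. Such a triple stands for part $a$ of executing $e$ on a cell whose previous instruction was $f$. The \emph{parity} of $v$ is that of $a$. Index the word $(\circ,e,f,\bullet)$ cyclically by $0,1,2,3$, and let $v^-,v^0,v^+$ be its letters at $a-1,a,a+1$. These three storage sites are distinct, because $e\ne f$.

The \emph{control graph} has the edges $(e,f,a)\to(e,f,a+1)$ for $a\le2$, and $(e,f,3)\to(e',f',0)$ whenever $e\ctl e'$. Every edge $v\to w$ joins sites of opposite parity and satisfies
\begin{equation}\label{eq:edge}
w^-=v^0,\qquad w^0=v^+.
\end{equation}

There are at most $154+4\cdot152^2<2^{17}$ sites. We identify them with distinct elements of the set in Theorem~\ref{thm:bose} for $q=2^{17}$, and put
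\[
\Delta=2^{68},\qquad P=6\Delta,\qquad D=7\Delta.
\]
Sites are now integers in $[\Delta]$, with the following property:
\begin{equation}\label{eq:formal}
\text{if a sum of at most four differences of sites is $0$, then each site has total coefficient $0$ in it.}
\end{equation}

\paragraph{Arms.}
Let $k=m+3$, $n=kP$, $M=30W$, and $\lambda=5M$. There are two \emph{leaders} $L_0,L_1$, one arm for each cell, and $n-m-2$ \emph{blanks}. The table lists the permitted nonzero displacements; a displacement $\delta$ stands for the gap length $P+\delta$. In addition, the length $P$ is permitted for cells and blanks, but not for leaders.
\begin{center}
\begin{tabular}{lllll}
arm & move & displacement & for all & score\\ \hline
$L_b$ & ascent & $v-v^-$ & control sites $v$ of parity $b$ & $M$\\
$L_b$ & descent & $v^+-v$ & control sites $v$ of parity $b$ & $M$\\
blank & control move & $v-w$ & edges $v\to w$ & $-M$\\
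blank & storage move & $v^0-v^+$ & $v=(e,f,a)$ with $a\ne1$ & $-M$\\
cell $i$ & storage move & $v^0-v^+=e-f$ & $v=(e,f,1)$ & $-M+r_i(e)$
\end{tabular}
\end{center}
By \eqref{eq:formal}, a displacement determines its two sites, so the scores are well defined. Every permitted displacement is smaller than $\Delta$ in absolute value. This is a gap specification with $Z=\cO(m^3)$, and it can be computed in polynomial time.

\begin{lemma}\label{lem:complete}
If there is a tight run, then some schedule has value $\theta$.
\end{lemma}
\begin{proof}
Let $(e_j,i_j)_{j\in\Z}$ be the run, and let $f_j$ be the instruction of the previous step of cell $i_j$. The sites $(e_j,f_j,a)$, for $j=1,2,\dots$ and $a=0,1,2,3$, form a periodic walk in the control graph.

Divide time into frames of $P$ rounds. In each frame, every arm has a position in $[P]$ and is played once, in that round of the frame. Initially, $L_0$ is at $(e_1,f_1,0)$ and $L_1$ is at $\circ$. Each cell is at the last instruction that it executed before step $1$. The blanks are placed so that every position holds exactly $k$ arms. As long as this holds, every position holds a blank, since $k>m+2$.

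Between two frames we follow the next edge $v\to w$ of the walk. We maintain that the leader of the parity of $v$ is at $v$ and the other leader is at $v^0$. Move four arms along the cycle
\[
v\ \longrightarrow\ w^0\ \longrightarrow\ v^0\ \longrightarrow\ w\ \longrightarrow\ v.
\]
By \eqref{eq:edge}, these are a descent, a storage move, an ascent, and a control move. The leaders make the first and third moves, and a blank makes the fourth. If $v=(e_j,f_j,1)$, the second move takes cell $i_j$ from $f_j$ to $e_j$. Otherwise a blank makes it. The invariant is preserved, every cell remains at its last instruction, and every position keeps $k$ arms.

All gaps are permitted, no play is unused, and no arm is overdue. The four edges for step $j$ have total score $r_{i_j}(e_j)$. With a fixed rule for choosing blanks, the process is eventually periodic, and its average score is $0$. Now apply Lemma~\ref{lem:graph}.
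\end{proof}

\subsection{The Reduction: Handling Arbitrary Schedules}\label{sec:soundness}

Let $S$ be any schedule for this instance, let $T$ be its period, and fix a partition of $G$ into cycles. The \emph{base score} of an arc is its score without the term $r_i(e)$. It is $M$ for permitted leader arcs, $-M$ for other permitted arcs, and $-5M$ for forbidden arcs. Since permitted gaps are longer than $5\Delta$,
\begin{equation}\label{eq:spacing}
\text{distinct permitted arcs of one leader start more than $5\Delta$ rounds apart.}
\end{equation}

For an edge $v\to w$, an \emph{exchange of type $v\to w$} is a cycle of the partition that consists of four permitted arcs, in any cyclic order: the descent $v^+-v$, the ascent $w-w^-$, the control move $v-w$, and the storage move $v^0-v^+$. Its base score is $0$. It contains an arc of a cell $i$ exactly when $v$ has the form $(e,f,1)$, and we then say that it \emph{performs the step} $(e,i)$. The arcs outside exchanges are \emph{stray}, and $\sigma$ denotes their number.

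\begin{lemma}\label{lem:cycles}
The total base score is at most $-M\sigma/5$.
\end{lemma}
\begin{proof}
Let $C$ be a cycle of the partition. We show that $C$ is an exchange or has base score at most $-M|C|/5$. By \eqref{eq:spacing}, five or fewer consecutive permitted arcs include at most one arc of each leader.

Suppose that $|C|\ge5$. Five consecutive arcs have base score at most $4M-5M$ if one of them is forbidden, and at most $2M-3M$ otherwise. Summing over the $|C|$ choices of five consecutive arcs gives the bound.

Suppose that $|C|\le4$. If $C$ has a forbidden arc or no leader arc, its base score is at most $-M$. So assume that all its arcs are permitted and that one belongs to a leader. Then $T>5\Delta$, so the displacements sum to $0$ in $\Z$, and \eqref{eq:formal} applies.

The coefficients of the control sites add up to $1$ in an ascent, to $-1$ in a descent, and to $0$ in any other move. Hence $C$ has one ascent $w-w^-$ and one descent $v^+-v$. They belong to different leaders, so $v$ and $w$ have opposite parity. There are at most two other arcs. The control moves among them must sum to $v-w$. In each control move, as in $v-w$, the coefficients of the even control sites add up to $\pm1$. So the number of control moves is odd, and thus equals one. This shows that $v\to w$ is an edge. Finally, the storage moves must sum to $w^--v^+=v^0-v^+\ne0$. So there is exactly one, and $C$ is an exchange.
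\end{proof}

From now on we work in the lifted graph, where exchanges remain cycles of length four. Their arcs may come in an unintended order, which we analyze next. The \emph{entry offset} of an exchange is the start of its descent minus the start of its ascent. Its \emph{exit offset} is the endpoint of its ascent minus the endpoint of its descent. Let $J$ be the total displacement of the arcs that come after the ascent and before the descent. Then the entry offset is $w-w^-+J$ and the exit offset is $v-v^+-J$. Using \eqref{eq:edge}, we obtain four cases.
\begin{center}
\begin{tabular}{llll}
arcs counted in $J$ & entry offset & exit offset & name\\ \hline
the control move & $v-v^0$ & $w-w^0$ & forward\\
the storage move & $w-w^0$ & $v-v^0$ & backward\\
neither & $w-w^-$ & $v-v^+$ & \\
both & $v-v^+$ & $w-w^-$ &
\end{tabular}
\end{center}
In the first two cases there is an integer $o$, the \emph{origin}, such that the cycle, beginning with the ascent, is
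\begin{align}
o+v^0\ \to\ o+w\ \to\ o+v\ \to\ o+w^0\ \to\ o+v^0&\qquad\text{(forward)},\label{eq:forward}\\
o-w\ \to\ o-v^0\ \to\ o-w^0\ \to\ o-v\ \to\ o-w&\qquad\text{(backward)}.\label{eq:backward}
\end{align}
An exchange $C'$ \emph{succeeds} an exchange $C$ if, for each leader, its gap in $C'$ immediately follows its gap in $C$.

\begin{lemma}\label{lem:succeed}
Let $C'$, of type $v'\to w'$, succeed $C$, of type $v\to w$. Then either both are forward and $v'=w$, or both are backward and $w'=v$. In both cases the origin increases by $P$.
\end{lemma}
\begin{proof}
Each leader's arc in $C'$ starts $P$ rounds after the endpoint of its arc in $C$. If the same leader ascended in both exchanges, the exit offset of $C$ and the entry offset of $C'$ would sum to $0$. Each of them is a control site minus a storage site, so this contradicts \eqref{eq:formal}. Hence the leaders trade roles, and the two offsets are equal. In particular, $v'$ has the parity of $w$, and $w'$ has the parity of $v$.

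Now compare the offsets using \eqref{eq:formal}. If the control site in the exit offset is $w$, parity forces $v'=w$, and the entry offset is $w-w^0$ or $w-w^+$. The exit offset is $w-w^0$ or $w-w^-$. As $w^-,w^0,w^+$ are distinct, both offsets equal $w-w^0$, and both exchanges are forward. If the control site is $v$, parity forces $w'=v$, and the entry offset is $v-v^0$ or $v-v^-$. The exit offset is $v-v^0$ or $v-v^+$. So both equal $v-v^0$, and both exchanges are backward.

In the forward case, the descent of $C'$ starts at $o'+v'=o+w+P$. In the backward case, the ascent of $C'$ starts at $o'-w'=o-v+P$. Either way, $o'=o+P$.
\end{proof}

The \emph{time} of an exchange is the start of its $L_0$-arc. All its vertices are at distance less than $2\Delta$ from its time. A round is \emph{clean} if no stray arc starts within distance $2\Delta$ of it.

\begin{lemma}\label{lem:clean}
Let $I$ be a finite interval of clean rounds. The steps performed by the exchanges with time in $I$, read in increasing or in decreasing order of time, form a run of length at least $|I|/(8D)-1$.
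\end{lemma}
\begin{proof}
Let $t_1<\dots<t_h$ be the rounds of $I$ in which $L_0$ is played. This leader is never overdue in $I$, so it is played in any $D+1$ consecutive rounds of $I$. Thus $h\ge\lfloor|I|/(2D)\rfloor$. Every gap of a leader gives an arc, so each $t_j$ is the time of an exchange $C_j$. If $h\le1$ the claim is trivial, so let $h\ge2$.

An arc that starts in $[t_1-2\Delta,t_h+2\Delta]$ is not stray. It lies in an exchange whose time is within $4\Delta$ of $[t_1,t_h]$, and by \eqref{eq:spacing} this is one of $C_1,\dots,C_h$. Also by \eqref{eq:spacing}, all vertices of $C_j$ precede all vertices of $C_{j+1}$. We draw two conclusions. First, $C_{j+1}$ succeeds $C_j$. Second, between two consecutive steps of a cell in these exchanges, all gaps of that cell have length $P$.

By Lemma~\ref{lem:succeed}, the exchanges are all forward or all backward, and their origins are congruent to one value $o$ modulo $P$. Their types form a walk in the control graph, when read in increasing time in the forward case and in decreasing time in the backward case. Every fourth edge of the walk performs a step, so there are at least $\lfloor h/4\rfloor\ge\lfloor|I|/(8D)\rfloor$ steps. By the definition of the control graph, consecutive steps of the walk are related by $\ctl$.

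It remains to check the cells. Take two consecutive steps of one cell, made at the sites $(e,f,1)$ and, later in time, $(e',f',1)$. The endpoint of the cell's first arc is congruent modulo $P$ to the start of its second arc. In the forward case, \eqref{eq:forward} gives $o+e\equiv o+f'$. Sites lie in $[\Delta]$, so $e=f'$, and hence $e\cel e'$. In the backward case, \eqref{eq:backward} gives $o-f\equiv o-e'$. So $e'=f$, and hence $e'\cel e$, as the reversed order requires.
\end{proof}

A stray arc lets the schedule restart the machine in an arbitrary state. By Lemma~\ref{lem:machine}(a), a restart gains at most $W$, and we chose $M$ so that it costs more.

\begin{lemma}\label{lem:sound}
We have $\val(S)\le\theta-\eta/(8DZ)$. If $\val(S)=\theta$, there is a tight run of period at most $T$.
\end{lemma}
\begin{proof}
Suppose first that $\sigma\ge1$. In each period, at most $(4\Delta+1)\sigma\le D\sigma$ rounds are not clean, and the clean rounds form at most $\sigma$ maximal intervals $I$. By \eqref{eq:spacing}, at most $\sigma$ exchanges have a time that is not clean. The terms $r_i(e)$ in these exchanges and on the stray arcs add up to at most $2W\sigma$. Lemmas~\ref{lem:cycles}, \ref{lem:clean}, and~\ref{lem:machine}(a) now give
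\begin{align*}
\score(G)&\le-\frac{M\sigma}5+2W\sigma+\sum_I\Big(W+\eta-\frac{\eta|I|}{8D}\Big)\\
&\le-3W\sigma+\eta\sigma-\frac{\eta(T-D\sigma)}{8D}\ \le\ -\sigma-\frac{\eta T}{8D}.
\end{align*}
By Lemma~\ref{lem:graph}, the claimed inequality holds, and $\val(S)<\theta$.

Suppose now that $\sigma=0$. Every round is clean, and all exchanges have the same orientation. Applying Lemma~\ref{lem:clean} to longer and longer intervals, we see that the steps form a periodic run, with $\ell$ steps per $T$ rounds for some $T/(8D)\le\ell\le T$. Its reward per period is $\score(G)$. Lemma~\ref{lem:machine}(a) gives $j\cdot\score(G)\le W-\eta j\ell$ for every $j\ge1$, so $\score(G)\le-\eta\ell\le-\eta T/(8D)$. The inequality again follows from Lemma~\ref{lem:graph}. If $\val(S)=\theta$, then $\score(G)=0$ and the run is tight.
\end{proof}

We can now answer our second question.

\begin{theorem}\label{thm:main}
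Fix any constant $D\ge7\cdot2^{68}$, and consider the instances of $k$-RB with recovery time at most $D$.
\begin{enumerate}
\item[(i)] Deciding whether $\opt\ge\theta$, for a given rational $\theta$, is PSPACE-complete.
\item[(ii)] For a constant $c>0$, it is NP-hard to distinguish $\opt=\theta$ from $\opt\le\theta-ck^{-5}$. In particular, there is no FPTAS for $\opt$ unless $\mathrm P=\mathrm{NP}$.
\item[(iii)] An optimal schedule can be computed in time $2^{\cO(k)}$ times a polynomial in the input size. Under ETH, $\opt$ cannot be computed in time $2^{o(k)}$ times a polynomial.
\item[(iv)] The shortest period of an optimal schedule is $2^{\Theta(k)}$ in the worst case.
\end{enumerate}
All lower bounds hold when $n=\cO(k)$ and the payoffs have a common denominator of size $\cO(k^3)$.
\end{theorem}
\begin{proof}
Consider the instance built from $F$. By Lemmas~\ref{lem:machine}, \ref{lem:complete}, and~\ref{lem:sound}, it has $\opt\le\theta$, with equality if and only if $\Gamma_F$ has a cycle. In that case, the period of every optimal schedule is at least the length of a shortest cycle of $\Gamma_F$.

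(i) Hardness follows from Theorem~\ref{thm:orlin}. For membership, guess a cycle in the graph of Fact~\ref{fact:cycle} edge by edge, storing only its first vertex, current vertex, length, and weight. This takes nondeterministic polynomial space, which equals PSPACE.

(ii) Take a formula $F$ that depends only on $x$. If it is satisfiable, $\Gamma_F$ has a loop and $\opt=\theta$. Otherwise Lemma~\ref{lem:sound} gives $\theta-\opt=\Omega(\eta/Z)=\Omega(k^{-5})$. Since $\theta=\cO(k)$, an FPTAS would distinguish the two cases.

(iii) By Lemma~\ref{lem:upper}(b), we may keep only $(2D-1)k$ arms. The graph of Fact~\ref{fact:cycle} then has size $2^{\cO(k)}$, and a cycle of maximum mean can be found in time polynomial in that size \cite{Kar78}. For the lower bound, a 3-CNF formula with $N$ variables and $\cO(N)$ clauses gives $k=\cO(N)$.

(iv) The cycle found in (iii) gives the upper bound. For the lower bound, take the variables $(u,z)\in\{0,1\}^{2B}$, with second copy $(u',z')$, and let $F$ express
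\[
z_1=1,\qquad z_{j+1}=z_j\wedge u_j\quad(j<B),\qquad u'_j=u_j\oplus z_j\quad(j\le B).
\]
This CNF has $\cO(B)$ occurrences of literals. Every edge of $\Gamma_F$ increments $u$ modulo $2^B$, and $z'$ is unconstrained. So $\Gamma_F$ has a cycle, and every cycle has length at least $2^B$. Here $k=\cO(B)$, and adding unused variables yields every large $k$.
\end{proof}

\section{Consequences for Online Learning}

The learning algorithm of \cite{PCS22} has sublinear regret against a fixed fraction of $\opt(T)$. When $D$ is constant there are only $\cO(n)$ means to estimate, and one might hope to compete efficiently with $\opt(T)$ itself. This fails even if the means are revealed in advance.

\begin{corollary}\label{cor:learning}
Fix $D$ as in Theorem~\ref{thm:main} and constants $a,\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm that runs in time polynomial in $T$ and the input size collects expected payoff at least $\opt(T)-\cO(n^aT^{1-\delta})$ on all instances with recovery time at most $D$.
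\end{corollary}
\begin{proof}
Take an instance from Theorem~\ref{thm:main}(ii), and let $g=ck^{-5}$. Choose a polynomially large $T$ such that the regret bound plus $D\theta$ is at most $gT/4$. Run the algorithm, and compute from the table the payoff $R$ of its plays. If $\opt\le\theta-g$, then $R\le(\theta-g)T$ by Fact~\ref{fact:cycle}. If $\opt=\theta$, the same fact shows that $\theta T-R$ is non-negative and has mean at most $gT/4$. By Markov's inequality, $R>(\theta-g)T$ with probability at least $3/4$. This decides satisfiability with one-sided error.
\end{proof}

\section*{Conclusion and Further Directions}

The LP relaxation of $k$-RB needs at most one irregular arm. An optimal schedule can need $\Theta(k)$ of them at recovery time $6$, and at a larger constant recovery time the irregular arms can carry out arbitrary polynomial-space computations. Three questions remain. We do not know whether the number of irregular arms is bounded for $D\in\{3,4,5\}$. We also do not know the smallest recovery time at which planning becomes hard, though we expect it to be far below our constant. Finally, our payoff functions are neither concave nor single steps, and the complexity of these two classes at constant recovery time is not settled by our reduction.

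\appendix

\section{Related Work}\label{app:related}

The closest hardness proof is that of Fotakis et al.\ \cite{FKM26}. Like Ho and Ouaknine \cite{HO15} before them, they start from periodic satisfiability. They also store bits in the positions of jobs within a repeating frame. Their frame has a separate region for every variable, so it grows with the formula. Our frame has constant length, and the formula enters only through the number of arms and their payoffs. Our result needs many plays per round, while theirs concerns a single machine.

Papadimitriou and Tsitsiklis \cite{PT99} prove that deterministic restless bandits are PSPACE-hard, by letting arms act as tape cells that communicate through the shared budget. Their arms have purpose-built transitions and state spaces that grow with the input. In our instances, all arms have the same transitions on a constant number of states, namely a counter that is reset by a play.

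The machine of Section~\ref{sec:machine}, a finite controller together with anonymous finite-state cells, is essentially a data automaton \cite{BDM11}. Using maximality to force a loop to run to completion, in place of a test for zero, is the idea of weak computation in vector addition systems, which goes back to Rabin (see \cite{Hac76}). The graph in Fact~\ref{fact:cycle} is standard; Pike-Burke and Gr\"unew\"alder \cite{PBG19} use the same states to bound the period of an optimal policy when $k=1$.

\section{Preliminaries and Structural Properties: Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Fact~\ref{fact:cycle}]
A vertex records, for each arm, the time since its last play, truncated at $D$. It has one outgoing edge for each set of at most $k$ arms, weighted by the payoff of playing that set. The current vertex is determined by the last $D$ sets played. Hence schedules correspond to closed walks, and the value of a schedule is the mean weight of its walk. A closed walk splits into simple cycles, so the maximum is attained by a simple cycle, which has length at most $D^n$.

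Repeat an optimal $T$-round plan periodically. No delay becomes shorter than it is under the convention that all arms were played in round $0$. By monotonicity, $T\cdot\opt\ge\opt(T)$. Conversely, follow an optimal schedule from a uniformly random point of its period. After the first $D$ rounds, the truncated delays agree with those of the schedule, so every later round earns $\opt$ in expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
(a) In a given schedule, let $\alpha_i$ and $\beta_i$ be the numbers of gaps of arm $i$, per round, of length $1$ and of length at least $2$. Put $u_i=\alpha_i+2\beta_i$ and $u_i'=\alpha_i$. Then $u_i,u_i'\in[0,1]$ and $\sum_i(u_i+u_i')\le2k$, and the value of the schedule is
\[
\sum_i\Big(u_i\cdot\frac{p_i(2)}2+u_i'\cdot\Big(p_i(1)-\frac{p_i(2)}2\Big)\Big).
\]
Under these constraints, this linear function is maximized at a $0/1$ point. Since $p_i(1)\le p_i(2)$, the coefficient of $u_i$ is at least that of $u_i'$, so we may assume that $u_i'\le u_i$ at this point. Play the $n_1$ arms with $u_i=u_i'=1$ in every round. There are at most $2(k-n_1)$ arms with $u_i=1$ and $u_i'=0$. Split them as evenly as possible between the even and the odd rounds. This schedule is feasible, attains the maximum, and has no irregular arm.

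(b) Assume that $n>(2D-1)k$, and let $K$ be the set of the $(2D-1)k$ best arms. Take an optimal schedule and a period $T\ge D$ of it. Suppose that an arm $i\notin K$ is played in round $t$. The rounds $t-D+1,\dots,t+D-1$ contain fewer than $(2D-1)k$ other plays, so some $j\in K$ is not played in any of them. Replace $i$ by $j$ in all rounds congruent to $t$ modulo $T$. Each new play earns $p_j(D)\ge p_i(D)$, and the following play of $j$ also earns $p_j(D)$. The remaining plays of $i$ have delays at least as long as before. So the value does not decrease. Repeating this removes all plays outside $K$.
\end{proof}

\end{document}
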